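# Robustness, symmetry and error propagation in pointwise adaptive estimation of vector-valued signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive regression procedure of Reiß, Rozenholc and Cuenod relies on the fact that the location estimate of a pooled sample lies between the estimates of its parts. We ask which estimators in dimension $d\ge2$ keep this property up to a constant factor. All translation and sign equivariant estimators are admitted, with no assumption of continuity or measurability. If the estimator withstands a single outlier, the factor is at least $\sqrt d$, and equality is possible only for coordinatewise M-estimators. A finite factor then also forces a finite symmetry group, so no robust estimator with this property is rotation equivariant. For estimators equivariant under all isometries we give a classification, under a weak nondegeneracy condition, and the exact trade-off between the factor and the effect of an outlier. The results yield risk bounds for the vector-valued procedure.

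*Mathematics Subject Classification.* Primary 62F35; secondary 62G08, 62H12.

## 1 Introduction

Suppose that a signal $g:\mathcal X\to\mathbb R^d$, $d\ge2$, is observed in the regression model
$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with i.i.d. and possibly heavy-tailed errors. To estimate $\theta=g(x)$, Reiß, Rozenholc and Cuenod (2009), henceforth RRC, apply a location estimator on nested neighbourhoods of $x$. They enlarge the neighbourhood as long as the estimate on the newly added ring agrees with the earlier estimates. The estimate on the enlarged neighbourhood is then accepted without a test of its own. It is controlled by the assumption in their Section 3.1 that a pooled estimate lies between the estimates of the parts. Their analysis concerns scalar data, while their application to CT sequences has $d=53$. We ask which estimators have a comparable property in $\mathbb R^d$.

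A *sample* is a finite nonempty multiset in $\mathbb R^d$, and $S\uplus T$ denotes a pooled sample. A *location estimator* is any map $m$ from samples to $\mathbb R^d$ with
$$m(S+v)=m(S)+v,\qquad m(-S)=-m(S).$$
Its *symmetry group* $\mathcal G(m)$ consists of the orthogonal matrices $R$ with $m(RS)=Rm(S)$ for all $S$. We call $m$ *isotropic* if $\mathcal G(m)=O(d)$. Let $[y;N]$ be the sample made of $y$ and $N\ge1$ zeros. We call $m$ *robust* if
$$\sup_y|m([y;N])|<\infty\quad\text{for some }N,$$
where $|\cdot|$ is the Euclidean norm. This is much weaker than a positive breakdown point.

The *pooling constant* $C_q$ is the smallest number such that
$$|m(S_1\uplus\dots\uplus S_l)-c|\le C_q\max_{j\le l}|m(S_j)-c|\tag{1}$$
for all $l\le q$, all samples $S_j$ and all $c\in\mathbb R^d$. If there is no such number, $C_q=\infty$. In dimension one, the assumption of RRC says precisely that $C_q=1$ for all $q$. We call $m$ *stable* if merely $C_2<\infty$.

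There are two main results.

* A robust estimator has $C_q\ge\sqrt{\min(q,d)}$, with equality for some $q\ge2$ only if it is a coordinatewise M-estimator. If it is stable, its symmetry group is finite (Theorem 4.2).
* Under a weak nondegeneracy condition, the stable isotropic estimators are exactly the radial M-estimators whose score $\chi$ satisfies $\kappa^{-1}\le t\chi'(t)/\chi(t)\le\kappa$ for some $\kappa$. For the smallest such $\kappa$, the pooling constants with $q\ge2$ all equal $(\kappa+1)/(2\sqrt\kappa)$ (Theorem 4.5).

Earlier characterisations treat exact versions of (1). For a scalar parameter, Barczy and Páles (2024) show that symmetric, internal and asymptotically idempotent estimators are generalised Z-estimators. They name the multidimensional case as a direction for future research. Foster and Vohra (1998) characterise convex loss minimisation on trees. For vectors, requiring the pooled value to lie on the segment between the two partial values leads essentially to weighted means, see Billot et al. (2005) and Hamze Bajgiran and Owhadi (2021). That requirement excludes even the coordinatewise median. The discontinuity of the spatial median is also well known, see Durocher and Kirkpatrick (2009). To our knowledge, the constants $C_q$ have not been studied for arbitrary estimators.

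**Example 1.1.** Take the median in each coordinate, using the midpoint of the median interval for even sample sizes. This estimator is robust. Each coordinate of a pooled estimate lies between the corresponding coordinates of the partial estimates. Hence the squared left side of (1) is at most $\sum_{i\le d}\max_j(m_i(S_j)-c_i)^2$, and $C_q\le\sqrt{\min(q,d)}$.

Section 2 links the pooling constants to the procedure of RRC. In Section 3 we derive an estimating equation from stability, and Section 4 uses it to prove the main results. Section 5 returns to regression. Two longer arguments are collected in Section 6.

## 2 The procedure

### 2.1 Main ideas

A four-point example shows what can go wrong. A sample that is symmetric about a point has that point as its estimate. The planar samples
$$S_1=\{\pm(1,0)\},\qquad S_2=\{(0,\eta)\pm(1,2\eta)\}$$
therefore have estimates $(0,0)$ and $(0,\eta)$. The spatial median of $S_1\uplus S_2$ is the crossing point of the two segments. This point is $(-1/2,0)$ for every $\eta>0$, so the spatial median is not stable.

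Each pair here acts as a linear constraint, and two nearly parallel constraints meet far away. For smooth M-estimators the pooled estimate is a matrix weighted average of the partial ones, and such averages can lie far from their terms (Chamberlain and Leamer, 1976). We shall show that every robust stable estimator produces linear constraints of this kind in $d$ independent directions. An arbitrary estimator comes with neither a loss function nor a derivative, so substitutes for both have to be constructed first.

We record some elementary facts. The constants $C_q\ge1$ are nondecreasing in $q$, and induction gives $C_q\le C_2^{q-1}$. A stable estimator has *convex level sets*: if $m(S)=m(T)$, then $m(S\uplus T)$ has the same value. Say that $m$ is *$L$-Lipschitz* if moving each observation by at most $b$ moves the estimate by at most $Lb$.

**Lemma 2.1.** *If $m$ is $L$-Lipschitz and has convex level sets, then $C_q\le L$ for all $q$.*

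*Proof.* The samples $S_j-m(S_j)+c$ all have estimate $c$, and so has their pool. Moving them back displaces each observation by at most $\max_j|m(S_j)-c|$. ∎

### 2.2 The algorithm

Let $U_0\subset\dots\subset U_K$ be neighbourhoods such that $U_0$ and every ring $U_{k+1}\setminus U_k$ contain design points. Write $\tilde\theta_k$ for the estimate from the observations in $U_k$, and $\tilde\theta_{(k+1)\setminus k}$ for the estimate from the ring. For thresholds $t_{kj}\ge0$, the rule of RRC is
$$\hat k=\min\big\{k<K:\ |\tilde\theta_{(k+1)\setminus k}-\tilde\theta_j|>t_{kj}\text{ for some }j\le k\big\}\wedge K,\qquad\hat\theta=\tilde\theta_{\hat k}.$$
Let $D_K$ be the smallest constant such that
$$|\hat\theta-\tilde\theta_k|\,\mathbf 1(\hat k>k)\le D_K\max_{k\le l<K}t_{lk}\tag{2}$$
for all $k<K$ and all designs, neighbourhoods, thresholds and data. RRC control the error of stopping late by this bound with constant one.

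**Proposition 2.2.** *For $K\ge1$ we have $D_K\le C_{K+1}\le2D_K+1$. In particular, $D_K$ is finite if and only if $m$ is stable.*

*Proof.* If $\hat k>k$, the set $U_{\hat k}$ consists of $U_k$ and rings that passed their tests against $\tilde\theta_k$. Now (1) with $c=\tilde\theta_k$ gives the first inequality.

For the second, let $S_0,\dots,S_l$, $l\le K$, have estimates within $b$ of $c$. Place them on $U_0$ and the first $l$ rings. Put $t_{j0}=2b$ for all $j$, and choose the other thresholds so large that these rings are accepted. Fill any remaining rings with single points distant enough to be rejected. Then $\hat\theta$ is the pooled estimate, and (2) places it within $2bD_K$ of $m(S_0)$. ∎

## 3 Structure analysis

### 3.1 Separation and monotone scores

Throughout Section 3 we work under the following assumption.

**Assumption 3.1.**

(a) The location estimator $m$ is stable.

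(b) There is $a_0>0$ such that for every $y$ some $N$ satisfies $|m([y;N])|\le a_0$.

Part (b) holds whenever $m([y;N])\to0$ as $N\to\infty$, as for the mean. It is thus a weak form of the asymptotic idempotency of Barczy and Páles (2024). It also holds for every robust estimator. In that case we choose $a_0$ so that one $N$ serves for all $y$.

We write $B(x,t)$ for open balls, and call a sample $S$ *symmetric* if $S=-S$.

**Lemma 3.2.** *There is $\delta>0$ with the following property. For every unit vector $e$ there is an open convex cone $\Gamma_e\supset B(e,3\delta)$ such that no pool of finitely many samples with estimates in $\Gamma_e$ is symmetric.*

*Proof.* Choose a basis $v_1,\dots,v_d$ with arithmetic mean $e$ and $C_d|v_i-e|\le1/2$. The vertices of a small regular simplex centred at $e$ in $e+e^\perp$ will do. Let $\Gamma_e$ be the set of combinations of the $v_i$ with strictly positive coefficients. We use congruent simplices for all $e$, so that one $\delta$ works for all cones.

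Suppose that $S_1\uplus\dots\uplus S_M$ is symmetric and all $m(S_j)$ lie in $\Gamma_e$. Consider one of these samples, $S$, and write $m(S)=\sum_i\xi_iv_i$. For $\epsilon>0$ put
$$n_i=\Big\lceil\frac{\xi_i}{2\epsilon}\Big\rceil,\qquad w_1=\frac{\xi_1v_1}{2n_1+1},\qquad w_i=\frac{\xi_iv_i}{2n_i}\quad(i\ge2).$$
Then $m(S)=w_1+2\sum_in_iw_i$, and $w_i=\epsilon v_i+O(\epsilon^2)$ as $\epsilon\to0$.

Start from $T_0=S-m(S)+w_1$, which has estimate $w_1$. Translate it step by step, $T_l=T_{l-1}+2w_{i(l)}$, using each index $i$ exactly $n_i$ times. The last translate is $S$. The sample $T_l\uplus(-T_{l-1})$ is symmetric about $w_{i(l)}$, so its estimate is $w_{i(l)}$. Pooling all these samples with $T_0$ gives $S$ together with a symmetric sample.

Carry out this construction for every $S_j$. The pool of all resulting pieces is symmetric, so its estimate is $0$. We now evaluate the same pool in three stages.

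1. Pool the pieces with the same $j$ and $i$. They have a common estimate, which is preserved.
2. For fixed $i$, pool over $j$. Since $M$ is fixed and $C_M<\infty$, the estimate is $\epsilon v_i+O(\epsilon^2)$.
3. Pool over $i$. By (1) with $c=\epsilon e$, the estimate is within $\epsilon/2+O(\epsilon^2)$ of $\epsilon e$.

For small $\epsilon$ the result is not $0$, a contradiction. ∎

The next step is a separation argument. Such arguments have been used to construct scores by Young (1975), Páles (1989) and Barczy and Páles (2024). For a function $\phi$ write $\phi(S)=\sum_{y\in S}\phi(y)$, with multiplicities. Put $\tau=a_0/\delta$ and $B_0=B(0,\tau+1)$.

**Lemma 3.3.** *For every unit vector $e$ there is an odd function $\phi_e:\mathbb R^d\to\mathbb R$ such that, for all samples $S$ and all $v\in\Gamma_e$,*
$$\phi_e(S-m(S)+v)\ \ge\ 0\ \ge\ \phi_e(S-m(S)-v).\tag{3}$$
*It satisfies $\phi_e(y+v)\ge\phi_e(y)$ for $v\in\Gamma_e$, is locally bounded and is almost everywhere continuous. The distribution $\partial_e\phi_e$ is a nonnegative measure that gives positive mass to $B_0$. If $m$ is robust, then $\phi_e$ is bounded.*

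*Proof.* Put $z=\tau e$. For every $y$, Assumption 3.1(b) provides a sample $Q_y$, made of $y$ and $N_y$ copies of $z$, with $|m(Q_y)-z|\le a_0$. Thus $m(Q_y)\in\Gamma_e$. The set
$$\Phi=\{\phi\text{ odd}:\ \phi(z)=1,\ \phi(y)\ge-N_y\text{ for all }y\}$$
is compact in the product topology, since oddness gives $\phi(y)\le N_{-y}$. We seek $\phi\in\Phi$ with $\phi(S)\ge0$ whenever $m(S)\in\Gamma_e$. By compactness it suffices to treat finitely many such samples.

Let $F=-F$ be a finite set containing $z$ and all their points, and add the samples $Q_y$, $y\in F$, to the list. Each listed sample defines a linear form $\phi\mapsto\phi(S)$, with integer coefficients, on the odd functions on $F$. By Gordan's alternative over the rationals, either some $\phi$ makes all these forms positive, or a nontrivial combination of them with nonnegative integer coefficients vanishes. The second case describes a symmetric pool, which Lemma 3.2 excludes.

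In the first case $\phi(Q_z)>0$ gives $\phi(z)>0$. Normalise to $\phi(z)=1$ and extend $\phi$ by zero outside $F$. The inequalities $\phi(Q_y)>0$ show that $\phi\in\Phi$. This proves the existence of $\phi_e$. The first inequality in (3) is immediate, and the second follows by changing signs. For robust $m$, the number $N_y$ does not depend on $y$, so $\phi_e$ is bounded.

The pair $\{y+v,-y\}$ has estimate $v/2$, which gives the monotonicity. Hence, for each $t>0$ and all $y'$ near $y$,
$$\phi_e(y-te)\le\phi_e(y')\le\phi_e(y+te).$$
So $\phi_e$ is locally bounded, and it is continuous at $y$ if the monotone function $t\mapsto\phi_e(y+te)$ is continuous at $0$. Its set of discontinuities is a Borel set that meets each line parallel to $e$ in a countable set. It is therefore a null set, and in particular $\phi_e$ is Lebesgue measurable.

Monotonicity gives $\partial_e\phi_e\ge0$. This measure cannot vanish on $B_0$, because $\phi_e\ge1$ near $(\tau+\frac12)e$ and $\phi_e\le-1$ near $-(\tau+\frac12)e$. ∎

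### 3.2 The estimating equation

Lemma 3.3 gives one score for each direction. The main point of this subsection is that these scores span a space of dimension exactly $d$. This is similar in spirit to Osband's principle (Fissler and Ziegel, 2016), where an identification function is given in advance.

A *test function* is smooth and compactly supported. Let $f$ be a probability density of this kind. We call $x$ a *limit value* at $f$ if there are samples $S_n$, contained in one bounded set, whose empirical distributions converge weakly to $f$ and for which $m(S_n)\to x$. Let $W$ be the space of odd locally integrable functions $\phi$, modulo null functions, such that
$$\int\phi(y-x)f(y)\,dy=0\quad\text{whenever $x$ is a limit value at $f$.}$$

**Theorem 3.4.** *Under Assumption 3.1 the space $W$ has dimension $d$ and is spanned by the functions $\phi_e$. It has a basis $\psi=(\psi_1,\dots,\psi_d)^\top$ of odd, locally bounded, almost everywhere continuous functions with the following properties.*

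*(a) If $\psi$ is continuous at all points of $S-m(S)$, then $\sum_{y\in S}\psi(y-m(S))=0$.*

*(b) Let $\mathcal J$ be the closure of the convex cone of matrices $-\int\psi\,(\nabla f)^\top$, where $f$ runs through the nonnegative test functions. Then $I\in\mathcal J$. For all $J_1,\dots,J_q\in\mathcal J$ and $u_1,\dots,u_q\in\mathbb R^d$ there is $x$ with*
$$\sum_{j=1}^qJ_j(u_j-x)=0,\qquad|x|\le C_q\max_j|u_j|.\tag{4}$$

*(c) For $R\in\mathcal G(m)$ we have $\psi(Ry)=R\psi(y)$ almost everywhere and $R\mathcal JR^\top=\mathcal J$.*

*(d) If $m$ is robust, then $\psi$ is bounded.*

*Proof.* We first show $\phi_e\in W$. Let $x$ be a limit value at $f$, with samples $S_n$, and let $v\in\Gamma_e$. For large $n$ we have $m(S_n)-x+v\in\Gamma_e$, so $\phi_e(S_n-x+v)\ge0$ by (3). Since $\phi_e$ is locally bounded and almost everywhere continuous, weak convergence gives $\int\phi_e(y-x+v)f(y)\,dy\ge0$. The opposite inequality holds with $-v$ in place of $v$. Let $v\to0$.

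Next we linearise (1). For an even test function $f\ge0$, define a linear map $A_f$ from $\mathbb R^d$ to the algebraic dual $W^*$ by
$$(A_fu)(\phi)=-\int\phi\,\partial_uf=\frac{d}{dt}\Big|_{t=0}\int\phi(y+tu)f(y)\,dy.$$
Take nonzero functions $f_1,\dots,f_q$ of this type and vectors $|u_j|\le1$. Choose symmetric samples $S_{j,n}$ in the support of $f_j$, of size $2\lceil n\int f_j\rceil$, whose empirical distributions converge to $f_j/\int f_j$.

For $t>0$, the sample $S_{j,n}+tu_j$ has estimate $tu_j$. By (1), the estimates of $\biguplus_j(S_{j,n}+tu_j)$ have a subsequential limit $tx_t$ with $|x_t|\le C_q$. This is a limit value at the density proportional to $\sum_jf_j(\cdot-tu_j)$. Therefore
$$\sum_j\int\phi\big(y+t(u_j-x_t)\big)f_j(y)\,dy=0\qquad\text{for all }\phi\in W.$$
Each integral is a smooth function of the shift and vanishes at shift zero by parity. Divide by $t$ and let $t\to0$ along a sequence for which $x_t\to x$. The point $x$ does not depend on $\phi$, and
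$$\sum_jA_{f_j}(u_j-x)=0,\qquad|x|\le C_q.\tag{5}$$

Fix a radial test function $f_0\ge0$ that is positive on $B_0$, and define $\Lambda:W\to\mathbb R^d$ by $\Lambda\phi=-\int\phi\nabla f_0$. Lemma 3.3 gives
$$e\cdot\Lambda\phi_e=(A_{f_0}e)(\phi_e)>0\qquad\text{for every unit vector }e.$$
So the vectors $\Lambda\phi_e$ span $\mathbb R^d$, and $A_{f_0}$ is injective.

Apply (5) to the two functions $f_0,f$ and the vectors $u,0$. It shows that the range of $A_{f_0}$ is contained in that of $A_{f_0}+A_f$. The first range has dimension $d$ and the second has dimension at most $d$, so they coincide. Hence the range of every $A_f$ is contained in that of $A_{f_0}$.

If $\Lambda\phi=0$, it follows that $\int\phi\nabla f=0$ for all even test functions $f\ge0$. By taking differences this extends to all even test functions, and for odd ones it holds by parity. So $\phi$ is almost everywhere constant, and being odd it is zero. Thus $\Lambda$ is an isomorphism.

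Choose $d$ of the functions $\phi_e$ that form a basis of $W$. Let $\psi_i$ be the linear combination of them that $\Lambda$ maps to the $i$th standard basis vector. Then (d) follows from Lemma 3.3, and (a) follows by letting $v\to0$ in (3) for these $d$ functions.

In (b), the function $f_0$ gives the matrix $I$. Replacing $f$ by its even part does not change $\int\psi(\nabla f)^\top$, so (5) gives (4) for matrices of this form. The property passes to the closure because $x$ ranges over a compact set.

For (c), note that $R\in\mathcal G(m)$ maps limit values at $f$ to limit values at $f\circ R^{-1}$. So $W$ is invariant under composition with $R$, and the components of $R^{-1}\psi(R\,\cdot)$ belong to $W$. Since $f_0$ is radial, they have the same images under $\Lambda$ as the components of $\psi$. This proves the first identity. The second follows by substituting $f\circ R^{-1}$ for $f$. ∎

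**Remark 3.5.** If $A,J\in\mathcal J$ and $A$ is invertible, then $A+J$ is invertible, since by (4) the equation $(A+J)x=Au$ is solvable for every $u$. Taking $A$ to be a positive multiple of $I$ shows that no member of $\mathcal J$ has a negative eigenvalue.

**Remark 3.6.** Assumption 3.1(b) cannot be dropped from Theorem 3.4. The coordinatewise midrange is stable. Adding two points to a sample gives it any prescribed value, so every point is a limit value at every $f$, and $W=\{0\}$.

## 4 Sharp constants

### 4.1 Robust estimators

In (4), a matrix of rank one plays the role of the linear constraints of Section 2.1. A bounded score always produces enough such matrices. We prove this in Section 6.1 by a degree argument.

**Proposition 4.1.** *If $m$ is robust and stable, then the ranges of the rank-one matrices in $\mathcal J$ span $\mathbb R^d$.*

**Theorem 4.2.** *Let $m$ be a robust location estimator.*

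*(a) For every $q$ we have $C_q\ge\sqrt{\min(q,d)}$. The coordinatewise median attains all these bounds.*

*(b) If $m$ is stable, then $\mathcal G(m)$ is finite.*

*(c) Suppose that equality holds in (a) for one $q\ge2$. Then there are an orthonormal coordinate system and even, convex, nonconstant Lipschitz functions $\rho_1,\dots,\rho_d$ such that, for every sample $S$ and every $i$,*
$$m_i(S)\in\operatorname*{argmin}_{\mu\in\mathbb R}\sum_{y\in S}\rho_i(y_i-\mu).$$

*Proof.* We may assume that $m$ is stable. Let $b_ia_i^\top\in\mathcal J$, $i=1,\dots,q$, with unit vectors $a_i$ and linearly independent $b_i$. Proposition 4.1 provides such matrices for each $q\le d$.

For signs $\sigma_i=\pm1$, apply (4) with $u_i=\sigma_ia_i$. We get $|x|\le C_q$ and $\sum_ib_i(\sigma_i-a_i\cdot x)=0$. Hence $a_i\cdot x=\sigma_i$ for all $i$, and
$$q=\sum_i\sigma_ia_i\cdot x\le C_q\Big|\sum_i\sigma_ia_i\Big|.\tag{6}$$
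The average of $|\sum_i\sigma_ia_i|^2$ over all signs is $q$. This gives $C_q\ge\sqrt q$ for $q\le d$. Monotonicity in $q$ and Example 1.1 complete the proof of (a).

For (b), let $\mathcal L$ be the set of lines that occur as ranges of rank-one members of $\mathcal J$. For each of them choose one such matrix $ba^\top$ with $|a|=1$. By (6) with $q=2$, the vectors $a,a'$ chosen for two different lines satisfy $|a-a'|\ge2/C_2$. So $\mathcal L$ is finite.

By Theorem 3.4(c), the group $\mathcal G(m)$ permutes $\mathcal L$, and hence the finitely many unit vectors on these lines. These vectors span $\mathbb R^d$, so the permutation determines the matrix. Part (c) is proved in Section 6.2. ∎

The symmetry group can be arbitrarily large. In the plane its exact cost is as follows.

**Corollary 4.3.** *Let $d=2$ and $M,q\ge2$. Among robust location estimators that are equivariant under the rotation by $\pi/M$, the minimum of $C_q$ is $1/\sin(\pi/(2M))$.*

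*Proof.* Let $R$ be this rotation, let $m$ be stable, and take a rank-one matrix $ba^\top\in\mathcal J$ with $|a|=1$. Then $(Rb)(Ra)^\top\in\mathcal J$, and $b,Rb$ are independent. By (6),
$$2\le C_2|a-Ra|=2C_2\sin(\pi/(2M)).$$

For the upper bound, fix any unit vector $a$ and put $a_j=R^ja$. Consider the M-estimator with loss $\rho(y)=\sum_{j=1}^M(1+(a_j\cdot y)^2)^{1/2}$. This loss is strictly convex, coercive, even and $R$-invariant. In particular the estimator has convex level sets. It is robust: for $x=m([y;2])$, subadditivity of $\rho$ gives
$$2\rho(x)+\rho(y-x)\le2\rho(0)+\rho(y)\le2\rho(0)+\rho(x)+\rho(y-x),$$
so $\rho(x)\le2\rho(0)$.

Suppose that displacements $|h_i|\le t$ of the observations move the estimate by $x$. Subtracting the two estimating equations and using the mean value theorem gives
$$\sum_{i,j}w_{ij}\,\big(a_j\cdot(x-h_i)\big)\,a_j=0\qquad\text{with }w_{ij}>0.$$
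Assume $|x|\sin(\pi/(2M))>t$. Let $v$ be a unit vector closest to $x$ on the union of the lines $a_j^\perp$, say $v\perp a_{j_0}$. For $j\ne j_0$, the number $a_j\cdot x$ has the sign of $a_j\cdot v\ne0$ and has modulus greater than $t$. The scalar product of the last sum with $v$ is therefore positive, a contradiction. Lemma 2.1 completes the proof. ∎

That some finite constant exists for such a loss also follows from the boundedness of weighted least squares solutions, see Forsgren and Sporre (2001).

**Corollary 4.4.** *No location estimator is robust, isotropic and Lipschitz and also has convex level sets.*

This follows from Lemma 2.1 and Theorem 4.2(b). Any three of the four properties can be combined. The mean fails only robustness, the coordinatewise median only isotropy, and the spatial median only the Lipschitz condition. The projection median, obtained by averaging coordinatewise medians over all orthonormal frames (Grübel, 1996; Durocher and Kirkpatrick, 2009), has the first three properties.

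### 4.2 Isotropic estimators

We now keep isotropy and determine how much resistance to outliers remains possible.

**Theorem 4.5.** *An isotropic location estimator satisfies Assumption 3.1 if and only if*
$$m(S)=\operatorname*{argmin}_{\mu\in\mathbb R^d}\sum_{y\in S}\rho(y-\mu)\quad\text{for all }S,\qquad\rho(y)=\int_0^{|y|}\chi(t)\,dt,$$
*where $\chi:(0,\infty)\to(0,\infty)$ is locally absolutely continuous and, for some $\kappa\in[1,\infty)$,*
$$\frac1\kappa\le\frac{t\chi'(t)}{\chi(t)}\le\kappa\qquad\text{for almost all }t.\tag{7}$$
*For the smallest such $\kappa$, the Lipschitz constant of $m$ and all $C_q$, $q\ge2$, equal $(\kappa+1)/(2\sqrt\kappa)$.*

*Proof.* Let $\mathcal K_\kappa$ be the closed convex cone of symmetric positive semidefinite matrices whose largest eigenvalue is at most $\kappa$ times the smallest.

*Necessity.* Grant Assumption 3.1 and define $\kappa\ge1$ by $C_2=(\kappa+1)/(2\sqrt\kappa)$. Take a locally bounded Borel version of $\psi$ and average $R^{-1}\psi(Ry)$ over $O(d)$. By Theorem 3.4(c) and Fubini's theorem, the average equals $\psi$ almost everywhere. It is exactly equivariant, so
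$$\psi(y)=\chi(|y|)\,y/|y|\quad\text{almost everywhere}$$
for a measurable $\chi$ that is bounded on bounded sets. Thus $\psi$ is a weak gradient and the matrices in $\mathcal J$ are symmetric. By Remark 3.5 they are positive semidefinite.

Let $J\in\mathcal J$ be positive definite, let $\nu$ be a unit vector and put $R=I-2\nu\nu^\top$. Apply (4) to the matrices $J,RJR\in\mathcal J$ and the vectors $u=J\nu/|J\nu|$ and $-Ru$. This gives
$$(I-R)Ju=(J+RJR)x,\qquad|x|\le C_2.$$
We have $(J+RJR)\nu=2(\nu\cdot J\nu)\nu$. Taking the scalar product of the displayed equation with $\nu$ therefore yields
$$|J\nu|=(\nu\cdot J\nu)(\nu\cdot x)\le C_2\,\nu\cdot J\nu.$$
If $J$ has eigenvalues $\lambda_1>\lambda_2$ with unit eigenvectors $v_1,v_2$, choose $\nu$ proportional to $\sqrt{\lambda_2}\,v_1+\sqrt{\lambda_1}\,v_2$. The inequality becomes $\lambda_1+\lambda_2\le2C_2\sqrt{\lambda_1\lambda_2}$, that is, $\lambda_1\le\kappa\lambda_2$. Applying this to $J+\epsilon I$ and letting $\epsilon\to0$ shows $\mathcal J\subset\mathcal K_\kappa$.

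It follows that the distributional derivative $D\psi$ is a matrix-valued measure whose density with respect to its trace lies in $\mathcal K_\kappa$. Away from the origin, with $t=|y|$ and $\nu=y/t$,
$$D\psi=\chi'(t)\,\nu\nu^\top+\frac{\chi(t)}t\,(I-\nu\nu^\top)\tag{8}$$
in the sense of distributions. So $\chi'$ is a measure. It has no singular part, since such a part would have a density of rank one and $d\ge2$. Hence $\chi$ has a locally absolutely continuous version, with $\chi\ge0$ and $\chi/\kappa\le t\chi'\le\kappa\chi$ almost everywhere.

Thus $t^{-1/\kappa}\chi(t)$ is nondecreasing and $t^{-\kappa}\chi(t)$ is nonincreasing. Since $\psi\ne0$, we obtain $\chi>0$, $\chi(0+)=0$ and (7).

Each $\phi_e$ now agrees almost everywhere with a continuous function. Being monotone along an open cone, it agrees with that function everywhere. So the original $\psi$ is continuous, and Theorem 3.4(a) applies to every sample. Since $\psi=\nabla\rho$ and $\rho$ is strictly convex, $m$ is the stated M-estimator.

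*Sufficiency.* Assume (7) and put $C=(\kappa+1)/(2\sqrt\kappa)$. The map $\psi=\nabla\rho$ is continuous and injective. By (8) its weak derivative is locally integrable and takes values in $\mathcal K_\kappa$. For $J\in\mathcal K_\kappa$, the Kantorovich inequality says $|Jv||v|\le C\,v\cdot Jv$. Integrating the derivative of a mollification of $\psi$ along a segment and passing to the limit gives
$$|\psi(y)-\psi(y')|\,|y-y'|\le C\,(\psi(y)-\psi(y'))\cdot(y-y').\tag{9}$$
This is the $\delta$-monotonicity studied by Kovalev (2007), with parameter $1/C$.

Let the sample $(y_i)$ have estimate $x_0$, and let $(y_i+h_i)$ have estimate $x_0+x$, where $|h_i|\le b$. By the estimating equations, the vectors
$$F_i=\psi(x_0-y_i+x-h_i)-\psi(x_0-y_i)$$
sum to zero. Suppose that $|x|>Cb$. Then $F_i\ne0$, and by (9) its angle with $x-h_i$ is at most $\arccos(1/C)$. The angle between $x-h_i$ and $x$ is less than $\arcsin(1/C)$. Hence $F_i\cdot x>0$ for all $i$, a contradiction.

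So $m$ is $C$-Lipschitz. It has convex level sets, and Lemma 2.1 gives $C_q\le C$. For $y\ne0$, the number $t=|m([y;N])|$ solves
$$N\chi(t)=\chi(|y|-t).\tag{10}$$
It therefore tends to zero as $N\to\infty$, which proves Assumption 3.1(b).

Finally, $m$ determines $\chi$ up to a constant factor, because the estimating equations of samples supported on two points determine the ratios of its values. The necessity part therefore shows that the smallest $\kappa$ in (7) satisfies $(\kappa+1)/(2\sqrt\kappa)\le C_2$. This proves the last assertion. ∎

**Corollary 4.6.** *Let $m$ be isotropic, satisfy Assumption 3.1 and have $C_2\le C$. Put $\kappa=(C+\sqrt{C^2-1})^2$. Then*
$$|m([y;N])|\ge\frac{|y|}{1+N^\kappa}\qquad\text{for all $y$ and $N$.}$$
*The loss $\rho(y)=|y|^{1+1/\kappa}$ has $C_2=C$ and gives equality for all $y$ and $N$.*

*Proof.* Condition (7) holds with this $\kappa$. In (10) we have $|y|-t\ge t$, so $N\ge((|y|-t)/t)^{1/\kappa}$. Equality holds if $\chi$ is proportional to $t^{1/\kappa}$. ∎

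**Example 4.7.** For $1<p<\infty$, the $L^p$-mean, with loss $|y|^p$, has
$$C_q=\frac p{2\sqrt{p-1}}\qquad(q\ge2)$$
in every dimension $d\ge2$. Among the estimators of Theorem 4.5, only the arithmetic mean has the constant one that RRC use for scalar data.

## 5 Application

We return to the regression model. Mark with a superscript $0$ the estimates computed from the errors $\varepsilon_i$ alone. Fix $r\ge1$, write $\|\cdot\|_r$ for the $L^r$-norm, and suppose that
$$s_k=\|\tilde\theta^0_k\|_r,\qquad s_{kj}=\|\tilde\theta^0_{(k+1)\setminus k}-\tilde\theta^0_j\|_r$$
are finite. Following RRC, take $t_{kj}=z_js_{kj}+z_{k+1}s_{k+1}$. The critical values $z_k>0$ are required to make $(z_ks_k)$ nonincreasing and to satisfy, for some $\alpha>0$,
$$\sum_{j<K}\mathbb E\Big[|\tilde\theta^0_j|^r\,\mathbf 1\big(\exists\, l\le j:\ |\tilde\theta^0_{(j+1)\setminus j}-\tilde\theta^0_l|>z_ls_{jl}\big)\Big]\le\alpha s_K^r.\tag{11}$$
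Their risk analysis carries over to the extremal estimators found above.

**Proposition 5.1.** *Let $m$ be $L$-Lipschitz with convex level sets, and put $b_k=\max_{x_i\in U_k}|g(x_i)-\theta|$. For every $k$ with $2Lb_k\le z_ks_k$,*
$$\|\hat\theta-\theta\|_r\le(1+z_k/2)s_k+\alpha^{1/r}s_K+L\max_{k\le l<K}t_{lk},$$
*where an empty maximum is zero.*

*Proof.* Every estimate computed inside $U_k$ is within $Lb_k$ of $\theta$ plus its pure noise version. On $\{\hat k\ge k\}$, Lemma 2.1 and Proposition 2.2 therefore give
$$|\hat\theta-\theta|\le Lb_k+|\tilde\theta^0_k|+L\max_{k\le l<K}t_{lk}.$$
On $\{\hat k=j\}$ with $j<k$ we have $|\hat\theta-\theta|\le Lb_k+|\tilde\theta^0_j|$. Since $2Lb_k\le z_{j+1}s_{j+1}$, this event implies the $j$th event in (11). Minkowski's inequality concludes the proof. ∎

For coordinatewise medians we can take $L=\sqrt d$. By Theorem 4.2, no robust estimator satisfies the hypotheses with a smaller $L$. For $L^p$-means we have $L=p/(2\sqrt{p-1})$, whatever the dimension.

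To obtain critical values of order $\sqrt{\log n}$, RRC also assume a moderate deviation bound (their Section 4.1). It includes the requirement
$$\mathbb P\big(|m(\varepsilon_1,\dots,\varepsilon_N)|>N^{-1/4}\big)=O(e^{-c\sqrt N})\quad\text{for some }c>0.\tag{12}$$
They verify their bound for scalar medians under conditions that allow polynomial tails. For isotropic estimators this is incompatible with Assumption 3.1.

**Corollary 5.2.** *Let $m$ be isotropic and satisfy Assumption 3.1, and let $\mathbb E|\varepsilon_1|<\infty$. If (12) holds, then all moments of $\varepsilon_1$ are finite.*

*Proof.* Take $\chi$ and $\kappa$ from Theorem 4.5. Suppose that $|\varepsilon_1|>3N^{\kappa+1}$ and $\max_{2\le i\le N}|\varepsilon_i|\le N$. If the estimate had norm at most one, the estimating equation would give
$$\chi(|\varepsilon_1|-1)\le(N-1)\chi(N+1).$$
But $|\varepsilon_1|-1\ge N^\kappa(N+1)$, so by (7) the left side is at least $N\chi(N+1)$. Hence the estimate has norm greater than one.

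The condition on the maximum is independent of $\varepsilon_1$, and its probability tends to one because $\mathbb E|\varepsilon_1|<\infty$. So (12) implies $\mathbb P(|\varepsilon_1|>3N^{\kappa+1})=O(e^{-c\sqrt N})$. ∎

**Remark 5.3.** The negative results concern the deterministic bound (2) for the rule of RRC. They do not say that local spatial medians have a large risk in regular models. They also do not cover modified rules. For example, on $\{\hat k>k\}$ the triangle inequality controls $|\tilde\theta_{\hat k-1}-\tilde\theta_k|$ for every estimator. Our standing assumption $m(-S)=-m(S)$ excludes quantiles other than the median. We do not know whether Assumption 3.1(b) holds automatically for stable isotropic estimators. This does not affect Section 4.1, where it follows from robustness.

## 6 Appendix

### 6.1 Proof of Proposition 4.1

By Theorem 3.4, the function $\psi$ is bounded and odd and has linearly independent components. So
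$$H(\lambda)=\operatorname*{ess\,sup}_y\ \lambda\cdot\psi(y)$$
is a norm on $\mathbb R^d$. Multiply each $\phi_e$ by a positive constant so that $\sup\phi_e=1$, and write $\phi_e=\lambda_e\cdot\psi$ almost everywhere.

Since $\phi_e\ge\phi_e(y)$ on the open set $y+\Gamma_e$, its supremum is also its essential supremum. Thus $H(\lambda_e)=1$. For $v\in\Gamma_e$ and any $y$ we have $Tv-y\in\Gamma_e$ for large $T$. Hence $\phi_e(Tv)\to1$ as $T\to\infty$.

*The score at infinity.* Let $\psi_\infty$ be a weak-* limit in $L^\infty$ of $\psi(T_n\,\cdot)$ along some sequence $T_n\to\infty$. By dominated convergence,
$$\lambda_e\cdot\psi_\infty=1\quad\text{almost everywhere on }\Gamma_e.\tag{13}$$
Let $\Psi$ be the convolution of $\psi_\infty$ with an even smooth probability density supported in $B(0,\delta)$. Then $\Psi$ is smooth and odd, and
$$\lambda\cdot\Psi\le H(\lambda)\ \text{ for all }\lambda,\qquad\lambda_e\cdot\Psi=1\ \text{ on }B(e,2\delta).\tag{14}$$
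Moreover $D\Psi(u)\in\mathcal J$ for all $u$. Indeed, the derivative at $u$ of the corresponding convolution of $\psi(T_n\,\cdot)$ has the form $-\int\psi(\nabla f)^\top$ with a test function $f\ge0$, and it converges to $D\Psi(u)$.

*An odd map of the sphere.* Cover the unit sphere $\mathbb S$ by finitely many balls $B(e_l,\delta)$ with $|e_l|=1$. Let $(\zeta_l)$ be a subordinate smooth partition of unity on $\mathbb S$, and put
$$\gamma(u)=\frac12\sum_l\big(\zeta_l(u)-\zeta_l(-u)\big)\lambda_{e_l}.$$
By (14) and the oddness of $\Psi$ we have $\gamma(u)\cdot\Psi(u)=1$. The triangle inequality gives $H(\gamma(u))\le1$. So $G=\gamma/|\gamma|$ is a smooth odd map of $\mathbb S$ into itself, and the inequality in (14) at $u$ is an equality for $\lambda=G(u)$. Consequently,
$$\Psi(u)=\nabla H(G(u))\quad\text{whenever $H$ is differentiable at }G(u).\tag{15}$$
By Borsuk's theorem, a continuous odd map of a sphere into itself has odd degree. In particular $\deg G\ne0$.

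Let $V(u)$ be the orthogonal complement of the range of $D\Psi(u)$. If $u$ or $-u$ lies in the support of $\zeta_l$, then $\lambda_{e_l}\cdot\Psi$ is constant in a neighbourhood of $u$ in $\mathbb R^d$, so $\lambda_{e_l}\in V(u)$. Therefore $V(u)$ contains both $\gamma(u)$ and the range of the differential $d\gamma_u$. The range of $dG_u$ then lies in $V(u)\cap\gamma(u)^\perp$, which gives
$$\operatorname{rank}dG_u+\operatorname{rank}D\Psi(u)\le d-1.\tag{16}$$

*The degree argument.* Let $\mu$ be orthogonal to the ranges of all rank-one members of $\mathcal J$. We have to show $\mu=0$. For every smooth $(d-2)$-form $\beta$ on $\mathbb S$ we claim
$$d(\mu\cdot\Psi)\wedge G^*\beta=0.$$
Where $D\Psi$ has rank at most one, the first factor vanishes by the choice of $\mu$. Where it has rank at least two, $dG$ has rank at most $d-3$ by (16), so the second factor vanishes. For $d=2$ the latter case does not occur.

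Every smooth $(d-1)$-form $\omega$ on $\mathbb S$ with integral zero is exact, say $\omega=d\beta$. Stokes' theorem therefore gives $\int_{\mathbb S}(\mu\cdot\Psi)\,G^*\omega=0$.

Put $F=\mu\cdot\nabla H$ where $H$ is differentiable, and $F=0$ elsewhere on $\mathbb S$. This is a bounded Borel function. The exceptional set is null in $\mathbb S$, since $H$ is Lipschitz and homogeneous. The Jacobian of $G$ vanishes almost everywhere on the preimage of a null set. So (15) and the change of variables formula for the degree yield
$$0=\int_{\mathbb S}(F\circ G)\,G^*\omega=\deg G\int_{\mathbb S}F\,\omega.$$
This holds for all $\omega$ with integral zero, so $F$ is almost everywhere constant. Since $F$ is odd, the constant is zero. By homogeneity $\partial_\mu H=0$ almost everywhere in $\mathbb R^d$. As $H$ is Lipschitz, it follows that $H(\mu)=H(0)=0$, and so $\mu=0$. ∎

### 6.2 Proof of Theorem 4.2(c)

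If $q>d$, then $\sqrt d\le C_d\le C_q=\sqrt d$. We may therefore assume $2\le q\le d$ and $C_q=\sqrt q$.

Take $b_ia_i^\top\in\mathcal J$, $i\le d$, with unit vectors $a_i$ and a basis $(b_i)$. For any $q$ of the indices, (6) gives $|\sum_i\sigma_ia_i|^2\ge q$ for all signs. The average over the signs is $q$, so this expression does not depend on the signs. Hence the $a_i$ are orthonormal.

Use the $a_i$ as coordinate vectors $e_i$. Replace $\psi$ by $B^{-1}\psi$, where $B$ has columns $b_i$. This multiplies $\mathcal J$ from the left by $B^{-1}$ and preserves (4). The new cone contains all matrices $e_ie_i^\top$, and thus also $I$.

Let $J$ belong to this cone and have first row $w^\top$. Split $\{2,\dots,d\}$ into $q-1$ nonempty blocks, with coordinate projections $P_1,\dots,P_{q-1}$. These projections belong to the cone. Choose unit vectors $u$ and $u_l=P_lu_l$ with
$$w\cdot u=|w|,\qquad w\cdot u_l=-|P_lw|.$$
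For $T>0$, property (4) gives $x_T$ with $|x_T|^2\le q$ and
$$J(u-x_T)+T\sum_lP_l(u_l-x_T)=0.$$
The first coordinate of this equation reads $w\cdot x_T=|w|$. Any limit point of $x_T$ as $T\to\infty$ has the form $\xi e_1+\sum_lu_l$, and the norm bound forces $|\xi|\le1$. Hence
$$|w|+\sum_l|P_lw|=\xi w_1\le|w|,$$
so $w$ is a multiple of $e_1$. The same argument applies to the other rows.

Thus every matrix in the cone is diagonal. Its entries are nonnegative by the argument of Remark 3.5. It follows that $\psi_i(y)=\chi_i(y_i)$ almost everywhere, with $\chi_i$ odd, bounded, nondecreasing and not identically zero.

In the notation of Section 6.1, the $l$th component of $\psi_\infty$ is now $\chi_l(\infty)\operatorname{sgn}y_l$, where $\chi_l(\infty)>0$. By (13), the function $\lambda_{e_i}\cdot\psi_\infty$ equals one almost everywhere near $e_i$. All sign patterns of the other coordinates occur there, so $\lambda_{e_i}$ is a positive multiple of $e_i$.

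Let $S$ be any sample. Applying (3) with $e=e_i$ and almost every $v\in\Gamma_{e_i}$, we obtain
$$\sum_{y\in S}\chi_i(y_i-m_i(S)+t)\ \ge\ 0\ \ge\ \sum_{y\in S}\chi_i(y_i-m_i(S)-t)$$
for arbitrarily small $t>0$. This is the condition for $m_i(S)$ to minimise $\sum_{y\in S}\rho_i(y_i-\mu)$, where $\rho_i(t)=\int_0^t\chi_i$. ∎
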